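# Connectivity and the Identification of Average Treatment Effects in Nonparametric Panel Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the assignment patterns under which the average effect on the treated can be learned in the nonparametric factor model of Athey and Imbens (2025). The outcome function is only bounded and measurable, and the distributions of the unobserved components overlap across units and across periods. Suppose the average numbers of treated and control cells per unit and per period diverge. Then the effect can be estimated uniformly consistently, in a way that survives the loss of a vanishing share of the control observations, if and only if the graph of control cells has no bottleneck that separates treated units from their treated periods. The same condition governs imputation with two-way fixed effects. For dense, well-connected patterns the error is of order $N^{-1/2}+T^{-1/2}$. A separate result gives an exact identification criterion when overlap is partial.

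## 1. Introduction

Athey and Imbens (2025) ask what functional form assumptions contribute to causal inference with panel data. They propose the nonparametric factor model

$$Y_{it}(0)=g(\alpha_i,\beta_t,\varepsilon_{it}),\qquad\qquad\textbf{(NFM)}\tag{1}$$

in which assignment may depend on the unobserved components $\alpha_i$ and $\beta_t$. Their identification argument matches similar units. It needs a smooth $g$, and it needs any four units to share many control periods.

Many designs lack such shared periods. In rotating panels, in studies with staggered entry, and in matched data, two units are often linked only through a chain of other units. Researchers then typically use the Two-Way-Fixed-Effect (TWFE) model, which needs only that the control cells form a connected graph. Additivity appears to be what carries information along the chain.

This paper shows that overlap can do the same work. View the control cells as the edges of a graph whose vertices are the units and periods. A *bottleneck* is a division of the vertices into two sets that is crossed by a vanishing share of the control cells but a nonvanishing share of the treated cells. There are three results.

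First, under overlap, bottlenecks are the only obstacle to stable estimation of the average effect on the treated (Theorem 1 and Corollary 1). The result is a pair of finite-sample bounds on the minimax risk that hold for every pattern. It places no smoothness, rank or dimension restriction on $g$. It requires no never-treated units and no common pre-treatment period. The average number of observations per unit may grow arbitrarily slowly, and no two units need share more than one control period.

Second, for every dense pattern with a spectral gap, an estimator obtained from one linear system has error $O(N^{-1/2}+T^{-1/2})$, uniformly in $g$ (Theorem 3).

Third, suppose overlap holds only between some cohorts and some groups of periods. Then a cohort's effect in a group of periods is identified exactly when the two are connected through cohorts and periods that overlap them (Theorem 4). This criterion also shows that unconfoundedness and overlap, if imposed one cell at a time, do not suffice for identification.

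The proofs share one idea. The alternating sum of outcomes along a path of control cells, multiplied by unit weights and time weights, has the right mean if either set of weights is right. Neither set is identified. Still, if one player picks unit weights to make the sum small and another picks time weights to make it large, each can hold the other to the truth. The value of this game is the estimator.

## 2. Related Literature

Feng (2020), Abadie, Agarwal and Shah (2025), Deaner, Hsiang and Zeleneev (2026), and Zhang (2026) study treatment effects in nonlinear factor models. This work relies on smoothness and on a history or a set of proxies common to all units, often through the distance of Zhang, Levina and Zhu (2017). Deaner, Hsiang and Zeleneev obtain root-$N$ inference for period-specific effects. They assume that the pre-treatment history is informative about $\alpha_i$, where I assume overlap over time, so the two sets of assumptions are not nested.

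Connectivity is familiar from parametric models. Abowd, Creecy and Kramarz (2002) and Jochmans and Weidner (2019) treat TWFE. Chen, Xi and Yu (2024) use network flows for additive and rank-one matrices. For linear factor models of fixed rank, Agarwal et al. (2023) use fully observed submatrices, and Lei and Ross (2026) chain cohorts that share enough outcomes. Heiman, Schechtman and Shraibman (2014) complete matrices on strong expanders using the max norm and Grothendieck's inequality, both of which I use. Chatterjee (2020) shows that recovering all bounded low-rank matrices requires the limiting pattern to be nonzero almost everywhere. I know of no earlier characterization of the admissible patterns for an unrestricted $g$.

Double robustness in unit and time weights is due to Arkhangelsky et al. (2021) and Imbens and Viviano (2023), for a single treated block. Jiang and Huang (2020) bracket a parameter by optimizing a doubly robust expression over both of its nuisance functions, in off-policy evaluation. Lemma 1 below is a version of their argument. The new step is to construct, on an arbitrary graph, a game in which each player can guarantee the truth and neither can exploit the noise.

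## 3. Set Up

There are $N$ units and $T$ periods. A *pattern* consists of two disjoint nonempty sets of cells $(i,t)$. In the control cells $\mathcal C$ we observe $Y_{it}=Y_{it}(0)$. In the treated cells $\mathcal W$ we observe $Y_{it}=Y_{it}(1)$. Any other cells are missing. Let $\pi$ and $H$ be the uniform distributions on $\mathcal C$ and $\mathcal W$. The estimand is

$$\tau=\sum_{j,s}H_{js}\bigl(Y_{js}(1)-Y_{js}(0)\bigr).\qquad\qquad\textbf{(ATT)}$$

Treated outcomes are unrestricted. The task is to estimate $\theta=\sum_{j,s}H_{js}Y_{js}(0)$, and an estimator $\hat\theta$ yields $\hat\tau=\sum H_{js}Y_{js}-\hat\theta$. Until Section 6, all distributions are conditional on the pattern. The letter $C$ denotes universal constants.

**Assumption 1 (Nonparametric Factor Model).** *Equation (1) holds with $g$ measurable, $|g|\le1$, and components in standard Borel spaces. In addition:*

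*(i) The variables $\alpha_1,\dots,\alpha_N$ and the sequences $(\beta_t)_t,(\varepsilon_{1t})_t,\dots,(\varepsilon_{Nt})_t$ are mutually independent.*

*(ii) $\alpha_i\sim P_i$, $\beta_t\sim Q_t$, and the $\varepsilon_{it}$ have a common marginal distribution.*

*(iii) Each of the $N+1$ sequences has absolute regularity coefficients at most $\varphi(q)$, where $\varphi(q)\downarrow0$.*

The coefficient at lag $q$ is the largest, over $t$, total variation distance between the joint law of the terms up to $t$ and those from $t+q$ on, and the product of their laws. Write $\mu(\alpha,\beta)=\mathbb E[g(\alpha,\beta,\varepsilon_{it})]$.

**Assumption 2 (Overlap).** *For some $\Gamma>1$, $P_j\le\Gamma P_i$ for all units $i,j$, and $Q_s\le\Gamma Q_t$ for all periods $s,t$.*

**Remark 1.** Selection enters through the unknown $P_i$ and $Q_t$, which may differ for every unit and period and may depend on the pattern in any way. Unconfoundedness is the requirement that, given the pattern, the idiosyncratic shocks keep a common distribution and remain independent of the other components. Assumption 2 says that a kind of unit that occurs with one treatment history also occurs with the others, and likewise for periods.

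**Remark 2.** Under these assumptions TWFE can be badly biased. With one treated block and $g=\alpha\beta$, its bias is the product of the differences in the means of $\alpha_i$ and of $\beta_t$ between the treated and control groups.

## 4. Identification for an Arbitrary Pattern

### An infeasible argument

Take a treated cell $(j,s)$ and a simple path of control cells

$$(j,t_1),\ (i_1,t_1),\ (i_1,t_2),\ \dots,\ (i_k,s).$$

Form the sum $\sum\pm\,w_if_tY_{it}$ along the path, with alternating signs and $w_j=f_s=1$. Let $\Phi_j(\beta)=\int\mu(\alpha,\beta)\,dP_j(\alpha)$. If $w_i=(dP_j/dP_i)(\alpha_i)$, then $w_iY_{it}$ has mean $\Phi_j(\beta_t)$ given the time components. For any fixed $f$, the conditional mean of the sum therefore telescopes to $\Phi_j(\beta_s)$, which is the conditional mean of $Y_{js}(0)$. The same reasoning applies to the weights $f_t=(dQ_s/dQ_t)(\beta_t)$ with any fixed $w$.

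These weights cannot be computed. The following lemma uses only their existence.

**Lemma 1.** *Let $B(w,f)$ be a real function on a product of two sets. Let $\operatorname{pen}_1$ and $\operatorname{pen}_2$ be nonnegative functions with minimum zero, and define*

$$\hat\theta=\inf_w\sup_f\ \bigl\{B(w,f)+\operatorname{pen}_1(w)-\operatorname{pen}_2(f)\bigr\}.\tag{2}$$

*For any $w^*,f^*$ and $\theta$, we have $-\Delta_2\le\hat\theta-\theta\le\Delta_1$, where*

$$\Delta_1=\operatorname{pen}_1(w^*)+\sup_f\{|B(w^*,f)-\theta|-\operatorname{pen}_2(f)\}\ge0,$$

$$\Delta_2=\operatorname{pen}_2(f^*)+\sup_w\{|B(w,f^*)-\theta|-\operatorname{pen}_1(w)\}\ge0.$$

The difficulty lies in the suprema. Every treated unit needs its own weights, so $w$ has $N^2$ entries, which may far exceed the number of observations. Section 5 deals with this.

### The main result

For a set $S$ of units and periods, let $\partial S$ be the set of cells $(i,t)$ with exactly one of $i$ and $t$ in $S$. Define

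$$\chi(\delta)=\max\{H(\partial S):\ \pi(\partial S)\le\delta\},\qquad d=\frac{\min(|\mathcal C|,|\mathcal W|)}{\max(N,T)}.$$

Thus $\chi(\delta)$ is the largest share of treated cells that cross a division crossed by at most a share $\delta$ of the control cells. The number $d$ is a lower bound on the average number of cells of either kind per unit and per period.

Let $\mathcal R(\eta)=\inf_{\hat\tau}\sup\mathbb E|\hat\tau-\tau|$. The supremum is over all models satisfying Assumptions 1 and 2 with given $\Gamma$ and $\varphi$, and over all ways of replacing at most $\eta|\mathcal C|$ control outcomes by other numbers in $[-1,1]$. The ordinary minimax risk is $\mathcal R(0)$.

**Theorem 1.** *For every pattern, every $\eta\ge0$, every $\delta\in(0,1]$ and every integer $q\ge1$,*

$$\Bigl(\frac{\Gamma-1}{\Gamma+1}\Bigr)^2\chi(\eta)\ \le\ \mathcal R(\eta)\ \le\ 8\chi(\delta)+\frac{C\Gamma^3}{\delta}\Bigl\{\Bigl(\frac{q^2}{d}\Bigr)^{1/12}+\bigl(\eta+\varphi(q)\bigr)^{1/7}\Bigr\}.$$

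**Corollary 1.** *Fix $\Gamma$ and $\varphi$, and take any sequence of patterns, indexed by $m$, with $d_m\to\infty$. The following are equivalent.*

*(i) There is no bottleneck: $\pi_m(\partial S_m)\to0$ implies $H_m(\partial S_m)\to0$.*

*(ii) $\mathcal R_m(\eta_m)\to0$ whenever $\eta_m\to0$.*

*(iii) After deleting any vanishing share of the control cells, $\tau$ has a uniformly consistent estimator.*

*(iv) TWFE imputation is stable: for all sequences of effects $u_i,v_t\in[-1,1]$, if the average of $|u_i+v_t|$ over the control cells tends to zero, so does its average over the treated cells.*

**Remark 3.** The function $g$, its arguments' dimensions and their distributions may all change with $m$. The proof never estimates $\mu(\alpha_i,\beta_t)$ and never looks for similar units.

**Remark 4.** Necessity concerns stable estimation. A pattern with a bottleneck may still permit consistent estimation, but the conclusion then rests on a vanishing share of the observations.

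## 5. Estimating Average Treatment Effects

Let $d_i$ and $d_t$ count the control cells of unit $i$ and period $t$. The *random walk* on the control graph moves from a unit to a uniformly chosen control period of that unit, and from a period to a uniformly chosen control unit in that period. Let $\sigma$ be the second singular value of the matrix $\mathbf 1\{(i,t)\in\mathcal C\}/\sqrt{d_id_t}$, omitting vertices without control cells. The spectral gap is $1-\sigma$.

### General patterns

Let $G$ be a distribution on $\mathcal W$ such that, for some $h>0$,

$$G_{js}\le2/|\mathcal W|\quad\text{and}\quad h\,G(\partial S)\le\pi(\partial S)\quad\text{for all }j,s,S.\tag{3}$$

The leading case is $G=H$. The proof of Theorem 1 obtains $G$ by discarding a small share of the treated cells. The target is $\theta_G=\sum G_{js}Y_{js}(0)$.

Fix $\lambda\in(0,1]$ and an integer $\ell\ge1$. Draw $(j,s)\sim G$ and run two random walks,

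$$j=x_0,x_1,\dots,x_{2\ell-1}\qquad\text{and}\qquad s=y_0,y_1,\dots,y_{2\ell}.$$

Both end at a period, and they need not meet. Write $\mathsf E$ for expectation over these auxiliary draws with the data held fixed.

Each step $e$ crosses a control cell $(i,t)$. Give the $k$th step of either walk the sign $(-1)^{k-1}$. For an $N\times N$ matrix $w$ and a $T\times T$ matrix $f$, set $w^e=w_{ji}$ and $f^e=f_{st}$. There are two exceptions: $w^e=1$ on the first step from $j$, and $f^e=1$ on the first step from $s$. Define

$$B(w,f)=\mathsf E\sum_e\operatorname{sign}(e)\,w^ef^eY_e,\qquad \operatorname{pen}_1(w)=\lambda\,\mathsf E[w_{jy_1}^2],\qquad \operatorname{pen}_2(f)=\lambda\,\mathsf E[f_{sx_1}^2].$$

Restrict $w$ and $f$ to max norm at most $R=\Gamma^{3/2}/\lambda$. This means that $f_{st}=\langle u_s,v_t\rangle$ for vectors with $\|u_s\|\le R$ and $\|v_t\|\le1$, and likewise for $w$. The estimator is the value (2) of this convex–concave problem.

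**Theorem 2.** *Suppose Assumptions 1 and 2 and condition (3) hold, and at most $\eta|\mathcal C|$ control outcomes are replaced by other numbers in $[-1,1]$. For every integer $q\ge1$,*

$$\mathbb E|\hat\theta-\theta_G|\le\frac{C\Gamma^3}{h}\left\{\lambda+\frac{\ell q}{\lambda\sqrt d}+\frac{\min(\ell^{-1/2},\sigma^{\ell})}{\lambda}+\frac{\ell\,(\eta+\varphi(q))}{\lambda^2}\right\}.$$

**Remark 5.** With serial independence, $\eta=0$, and $h$ and $1-\sigma$ bounded away from zero, take $\lambda=d^{-1/4}$ and $\ell=\lceil\log d/(1-\sigma)\rceil$. The error is then $O(d^{-1/4}\log d)$, however large $N$ and $T$ are relative to $d$.

### Dense patterns

For dense patterns the max-norm restriction can be dropped. For each treated cell $(j,s)$, let $J^{js}$ be weights on the control cells, depending only on the pattern, with

$$\sum_tJ^{js}_{it}=\mathbf 1\{i=j\},\qquad\sum_iJ^{js}_{it}=\mathbf 1\{t=s\}.\tag{4}$$

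These are the weights of a linear imputation that is unbiased under TWFE. Put

$$L_{jsit}=H_{js}\bigl(J^{js}_{it}-\mathbf 1\{i=j,t=s\}\bigr),$$

$$c_{st}=\Bigl\{\sum_i\Bigl(\sum_j|L_{jsit}|\Bigr)^2\Bigr\}^{1/2},\qquad r_{ji}=\Bigl\{\sum_t\Bigl(\sum_s|L_{jsit}|\Bigr)^2\Bigr\}^{1/2},$$

and $\kappa=\sum c_{st}+\sum r_{ji}$. Let $\hat\theta$ be the value (2) over all matrices $w,f$ with unit diagonal, where

$$B(w,f)=\sum_{j,s,i,t}H_{js}J^{js}_{it}\,w_{ji}f_{st}Y_{it},$$

$$\operatorname{pen}_1(w)=\tfrac12\sum r_{ji}(w_{ji}-1)^2,\qquad\operatorname{pen}_2(f)=\tfrac12\sum c_{st}(f_{st}-1)^2.$$

The first-order conditions are linear. The estimator has no tuning parameter and does not use $\Gamma$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, with $\Lambda=1+8\sum_{q\ge1}\varphi(q)<\infty$.*

*(i) For any weights satisfying (4), $\mathbb E|\hat\tau-\tau|\le2\Lambda\Gamma^2\kappa$.*

*(ii) If $d_i\ge\rho T$ and $d_t\ge\rho N$ for all $i,t$, with $\rho>0$, and if $\sigma<1$, then the weights in (A4) below give*

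$$\mathbb E|\hat\tau-\tau|\le\frac{16\Lambda\Gamma^2}{(1-\sigma)\rho^2}\cdot\frac{\sqrt N+\sqrt T}{\sqrt{|\mathcal W|}}.$$

When a fixed share of the cells is treated, the bound is of order $N^{-1/2}+T^{-1/2}$. This is the order of the sampling error in the average of a fully observed array from (1).

**Remark 6.** The proof bounds $\mathbb E\Delta_1$ using only overlap across units, and $\mathbb E\Delta_2$ using only overlap across periods. Take the interval between $\hat\theta(\mathbf Y)$ and $-\hat\theta(-\mathbf Y)$, and widen it by $2\Lambda\Gamma^2\kappa/x$ on each side. By Lemma 1, applied to $\mathbf Y$ and $-\mathbf Y$, and Markov's inequality, it covers $\theta$ with probability at least $1-x$ if *either* half of Assumption 2 holds. If both hold, its expected length is $O(\kappa)$.

**Remark 7.** Additive trends need not satisfy overlap. Suppose $Y_{it}(0)=u_i+v_t+g(\alpha_i,\beta_t,\varepsilon_{it})$ for arbitrary constants $u_i,v_t\in[-1,1]$. Generate independent standard Laplace variables $\tilde u_i,\tilde v_t$, as in Dwork et al. (2006), and add $\tilde u_i+\tilde v_t$ to every outcome. This leaves $\tau$ unchanged. The components $(\alpha_i,u_i+\tilde u_i)$ and $(\beta_t,v_t+\tilde v_t)$ satisfy Assumption 2 with constant $\exp(2)\Gamma$. Clipping the new control outcomes at $\pm K$ and dividing by $K$ restores Assumption 1. A risk bound $r$ for the transformed model thus gives the bound $Kr+C\exp(-K/2)$ for the original one. At the cost of a logarithm, the upper bounds extend to a model that contains the bounded TWFE model.

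## 6. Partial Overlap and Selection within Blocks

Assumption 2 asks all units to overlap one another. It also excludes designs in which a long treatment history reveals $\alpha_i$, as can happen when each cell is assigned independently given the components. This section relaxes both restrictions for designs with finitely many groups.

Units belong to observed cohorts $a$, and periods to observed *eras* $b$. Each cohort has $n$ units and each era has $n$ periods. Assumption 1 now holds conditional on these labels, with $P_i=P_a$ and $Q_t=Q_b$. The function $g$ and the marginal distributions are fixed as $n\to\infty$.

**Assumption 3 (Latent Factor Ignorability with Partial Overlap).**

*(i) In block $(a,b)$, $W_{it}=\mathbf 1\{\nu_{it}\le e_{ab}(\alpha_i,\beta_t)\}$. The $\nu_{it}$ are independent uniforms, independent of the components in (1), and the functions $e_{ab}$ are fixed and unknown.*

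*(ii) There is a known set of blocks $\mathcal G$ with $e_{ab}<1$ for $(a,b)\in\mathcal G$ and $e_{ab}=1$ otherwise.*

*(iii) There are known reflexive and transitive relations $\preceq$ on cohorts and on eras such that $a\preceq a'$ implies $P_a\ll P_{a'}$, and $b\preceq b'$ implies $Q_b\ll Q_{b'}$.*

For a cell in block $(a,b)$, let $\theta_{ab}=\mathbb E[W_{it}Y_{it}(0)]$. This is the only unobserved part of the population effect on the treated in that block. Call it *identified* if it agrees across any two models whose observables have the same distribution for every $n$.

**Theorem 4.** *Under Assumptions 1 and 3, $\theta_{ab}$ is identified if and only if $a$ and $b$ are joined by a path of blocks in $\mathcal G$ on which every cohort $a'$ satisfies $a\preceq a'$ and every era $b'$ satisfies $b\preceq b'$.*

**Remark 8.** A path of length one is the setting of Athey and Imbens with conditionally independent assignments. That case essentially follows from matrix estimation as in Chatterjee (2015). A path of length three is the difference-in-differences design. There the theorem says that overlap across both units and periods is sufficient, and that neither alone is.

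**Remark 9.** Some restriction on the joint distribution of the assignments is unavoidable. Let $A_i$ and $B_t$ be independent fair coins, and set $W_{it}=\mathbf 1\{A_i\ne B_t\}$. Let $Y_{it}(1)=0$ and $Y_{it}(0)=\alpha_i\beta_t$, where the components are independent signs with mean $1/2$, independent of the coins. In a second model, reverse $\alpha_i$ when $A_i=0$ and $\beta_t$ when $B_t=0$.

In both models $g$ is smooth, $W_{it}$ is independent of $Y_{it}(0)$ given $(\alpha_i,\beta_t)$, and $\Pr(W_{it}=1\mid\alpha_i,\beta_t)\in[3/8,5/8]$. The data are identical. Yet $\mathbb E[Y_{it}(0)\mid W_{it}=1]$ is $1/4$ in the first model and $-1/4$ in the second. The shared control periods used by Athey and Imbens therefore do not follow from their cell-level overlap condition.

## 7. Conclusion

Under overlap, the nonparametric factor model supports stable estimation of the average effect on the treated for the same patterns that support stable TWFE imputation. Additivity, low rank and smoothness are all unnecessary for this conclusion.

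I do not claim that the exponents in Theorems 1 and 2 are sharp, and the results do not cover bounded $d$. When (3) fails for $G=H$, the proof of Theorem 1 also requires a search over cuts, for which I give no efficient algorithm.

## Appendix: Proofs and Additional Results

Three standard results are used. The first follows by applying the coupling lemma of Berbee (1979) recursively. For the other two see Vershynin (2018).

- **Coupling.** Given random elements $Z_1,\dots,Z_n$ of standard Borel spaces, one can construct, using auxiliary randomization, independent $Z_1',\dots,Z_n'$ with the same marginals such that $\Pr(Z_k'\ne Z_k)$ is at most the absolute regularity coefficient between $(Z_1,\dots,Z_{k-1})$ and $Z_k$.
- **Grothendieck's inequality.** For a real matrix $Z$ and vectors $u_s,v_t$ of norm at most one, $|\sum Z_{st}\langle u_s,v_t\rangle|\le2\max_{z,z'}\sum Z_{st}z_sz'_t$, where $z,z'$ are vectors of signs.
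- **Gaussian comparison.** For independent integrable processes $F_i$ on a finite set and independent standard normals $\gamma_i$, symmetrization gives $\mathbb E\max\sum_i(F_i-\mathbb EF_i)\le3\,\mathbb E\max\sum_i\gamma_iF_i$. By the Sudakov–Fernique inequality, if one centered Gaussian vector has increment variances no larger than another's, its expected maximum is no larger.

Below, $\boldsymbol\beta=(\beta_t)_t$, $\boldsymbol\alpha=(\alpha_i)_i$, and $i\sim t$ means $(i,t)\in\mathcal C$.

### Proof of Lemma 1

Setting $w=w^*$ in (2) gives $\hat\theta\le\theta+\Delta_1$. Replacing the inner supremum by its value at $f^*$ gives $\hat\theta\ge\theta-\Delta_2$. Both $\Delta$'s are nonnegative because each penalty vanishes somewhere. $\square$

### Proof of Theorem 2

Taking $S$ to be the set of all units in (3) shows that $h\le1$. Taking $S$ to be a single vertex shows that the marginals of $G$ are at most $1/h$ times those of $\pi$. The walk maps each marginal of $\pi$ to the other, so the cell crossed at any given step has law at most $\pi/h$. By Cauchy–Schwarz,

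$$\frac1{|\mathcal C|}\sum_t\sqrt{d_t}\le\frac1{\sqrt d},\qquad\mathsf E\bigl[d_t^{-1/2}\bigr]\le\frac1{h\sqrt d},\qquad\sum_s\|G_{\cdot s}\|_2\le\sqrt{\frac2d}.\tag{A1}$$

In the middle expression $t$ is the period visited at any given step. The same bounds hold for units.

**Step 1: contamination and serial dependence.** Apply the coupling, with independent randomizations, to each residue class modulo $q$ of each of the $N+1$ sequences. The new components satisfy Assumption 1(i)–(ii), and each new sequence is independent within each residue class.

Each outcome changes with probability at most $2\varphi(q)$, so $\theta_G$ changes by at most $4\varphi(q)$ in mean. There are fewer than $4\ell$ steps, and $|w^ef^e|\le R^2$. Replacing the observed outcomes by the uncontaminated new ones therefore changes $B$, uniformly in $(w,f)$, by an amount with mean at most

$$8\ell R^2h^{-1}\bigl(\eta+2\varphi(q)\bigr).$$

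The same bound applies to $\hat\theta$. This accounts for the last term in the theorem. From now on we use the new components.

**Step 2: weights of small max norm.** Put $P=P_1$, $Q=Q_1$ and $p_j=dP_j/dP\in[1/\Gamma,\Gamma]$. Then $\|p_j\|^2_{L^2(P)}\le\Gamma$. Define $M:L^2(Q)\to L^2(P)$ by $(M\psi)(\alpha)=\int\mu(\alpha,\beta)\psi(\beta)\,dQ(\beta)$, so that $\Phi_j=M^*p_j$. Set

$$\psi_j=(M^*M+\lambda^2)^{-1}M^*p_j,\qquad\tilde p_j=M\psi_j,\qquad\tilde\Phi_j=M^*\tilde p_j.$$

The singular value decomposition of $M$ gives $\|\psi_j\|\le\sqrt\Gamma/\lambda$ and $\|\tilde p_j\|\le\sqrt\Gamma$. Also $\Phi_j-\tilde\Phi_j=\lambda^2\psi_j$. Since $Q_t\le\Gamma Q$,

$$\mathbb E\bigl[(\Phi_j-\tilde\Phi_j)^2(\beta_t)\bigr]\le\Gamma^2\lambda^2.\tag{A2}$$

Define

$$w^*_{ji}=\frac{\tilde p_j(\alpha_i)}{p_i(\alpha_i)}=\Bigl\langle\psi_j,\frac{\mu(\alpha_i,\cdot)}{p_i(\alpha_i)}\Bigr\rangle_{L^2(Q)}.$$

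The two vectors have norms at most $\sqrt\Gamma/\lambda$ and $\Gamma$, so $w^*$ is admissible. Moreover,

$$\mathbb E[(w^*_{ji})^2]\le\Gamma^2,\qquad\mathbb E[w^*_{ji}Y_{it}\mid\boldsymbol\beta]=\tilde\Phi_j(\beta_t).$$

In particular, $\mathbb E\operatorname{pen}_1(w^*)\le\Gamma^2\lambda$.

**Step 3: fluctuations.** For a step $e$, let $\xi_e=w^{*e}Y_e-\mathbb E[w^{*e}Y_e\mid\boldsymbol\beta]$, with the auxiliary draws held fixed. We show that

$$\mathbb E\sup_f\bigl|\mathsf E[f^e\xi_e]\bigr|\le\frac{CR\Gamma}{h\sqrt d}.\tag{A3}$$

Suppose first that $e$ goes from a period $t$ to a unit $i$. Given $(j,s,t)$, the unit is uniform among $d_t$ units, and $f^e$ does not depend on it. The corresponding values of $\xi_e$ are independent and centered given $\boldsymbol\beta$, with second moments at most $\Gamma^2$. The left side of (A3) is thus at most $R\Gamma\,\mathsf E[d_t^{-1/2}]$, and (A1) applies.

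Suppose next that $e$ goes from a unit $I$ to a period $t$. Then $\mathsf E[f_{st}\xi_e]$ is linear in $f$. By Grothendieck's inequality and the Markov property at $I$, its supremum in absolute value is at most

$$2R\max_{z,z'}\sum_i\Bigl\{U_i(z)V_i(z')-\mathbb E[U_i(z)V_i(z')\mid\boldsymbol\beta]\Bigr\},$$

where the sum is over units with $d_i>0$, and

$$U_i(z)=\mathsf E\bigl[z_sw^{*e}\mathbf 1\{I=i\}\bigr],\qquad V_i(z')=\frac1{d_i}\sum_{t\sim i}z'_tY_{it}.$$

The pairs $(U_i,V_i)$ are independent given $\boldsymbol\beta$. We have $|V_i|\le1$ and $|U_i|\le\bar U_i:=\mathsf E[|w^{*e}|\mathbf 1\{I=i\}]$. For two choices of the sign vectors, with values $(U_i,V_i)$ and $(U_i',V_i')$,

$$(U_iV_i-U_i'V_i')^2\le2(U_i-U_i')^2+2\bar U_i^2(V_i-V_i')^2.$$

Symmetrize, and apply Sudakov–Fernique conditionally on the components. The left side of (A3) is then at most

$$CR\Bigl\{\mathbb E\max_z\sum_i\gamma_iU_i(z)+\mathbb E\max_{z'}\sum_i\gamma_i\bar U_iV_i(z')\Bigr\}.$$

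Consider the first term in braces. If $e$ is the first step from $j$, then $U_i(z)=\sum_sG_{is}z_s$, and the term is at most $\sum_s\|G_{\cdot s}\|_2$. Otherwise $I$ was reached from some period $t'$, so

$$\sum_i\gamma_iU_i(z)=\mathsf E\Bigl[\frac{z_s}{d_{t'}}\sum_{i\sim t'}\gamma_iw^*_{ji}\Bigr],$$

and the term is at most $\Gamma\,\mathsf E[d_{t'}^{-1/2}]$.

For the second term, Minkowski's inequality gives $(\mathbb E\bar U_i^2)^{1/2}\le\Gamma d_i/(h|\mathcal C|)$. The term is therefore at most

$$\sum_t\Bigl(\sum_{i\sim t}\frac{\mathbb E\bar U_i^2}{d_i^2}\Bigr)^{1/2}\le\frac{\Gamma}{h|\mathcal C|}\sum_t\sqrt{d_t}.$$

Now (A1) gives (A3).

**Step 4: telescoping.** Write $m(t)=f_{st}\tilde\Phi_j(\beta_t)$. Consecutive steps that enter and leave a period have opposite signs. Hence

$$B(w^*,f)=\sum_e\operatorname{sign}(e)\,\mathsf E[f^e\xi_e]+\mathsf E\bigl[\tilde\Phi_j(\beta_s)\bigr]+\mathsf E\bigl[f_{sx_1}(\Phi_j-\tilde\Phi_j)(\beta_{x_1})\bigr]+D(f),$$

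where $D(f)=\mathsf E[m(x_{2\ell-1})-m(y_{2\ell})]$.

The first term is controlled by (A3). For the second, conditional independence across units, (A1) and (A2) give

$$\mathbb E\bigl|\mathsf E[\tilde\Phi_j(\beta_s)]-\theta_G\bigr|\le\Gamma\lambda+\sqrt{2/d}.$$

The third is in absolute value at most $\operatorname{pen}_2(f)+\mathsf E[(\Phi_j-\tilde\Phi_j)^2(\beta_{x_1})]/(4\lambda)$. By (A2), the last quantity has mean at most $\Gamma^2\lambda$.

**Step 5: the ends of the walks.** Condition (3) implies that every map $\Psi$ from the vertices to a Hilbert space satisfies

$$h\sum_{j,s}G_{js}\|\Psi(j)-\Psi(s)\|\le\sum_{i,t}\pi_{it}\|\Psi(i)-\Psi(t)\|.$$

For real $\Psi$, integrate (3) over the level sets of $\Psi$. In general, apply the real case to $\langle\gamma,\Psi\rangle$, with $\gamma$ standard Gaussian on the span of the values, and take expectations. This is the cut decomposition used by Linial, London and Rabinovich (1995).

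Write $f_{st}=\langle u_s,v_t\rangle$ and $F(t)=v_t\otimes\mu(\cdot,\beta_t)$, with the second factor in $L^2(P)$. Then $\|F(t)\|\le1$ and $m(t)=\langle u_s\otimes\tilde p_j,F(t)\rangle$. Let $F_k(x)$ be the mean of $F$ after $k$ steps from $x$. For $k=2\ell-1$, apply the last display with $\Psi=F_k$ on units and $\Psi=F_{k+1}$ on periods. This gives

$$|D(f)|\le\frac{R\sqrt\Gamma}{h}\Bigl\{\sum_{i,t}\pi_{it}\|F_k(i)-F_{k+1}(t)\|^2\Bigr\}^{1/2}.$$

Let $A$ be the operator that averages a function of the period over a unit's control periods. Under $\pi$, $F_{k+1}(t)$ is the conditional mean of $F_k(i)$ given $t$. The expression in braces therefore equals

$$\|F_k\|_\pi^2-\|F_{k+1}\|_\pi^2=\bigl\langle F,(A^*A)^k(I-A^*A)F\bigr\rangle_\pi\le\min\Bigl\{\frac1{k+1},\sigma^{2k}\Bigr\}.$$

Here we used $x^k(1-x)\le1/(k+1)$ on $[0,1]$, and the fact that the top eigenvalue, one, contributes nothing. Thus $\sup_f|D(f)|\le R\sqrt\Gamma\,h^{-1}\min(\ell^{-1/2},\sigma^\ell)$.

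Steps 2–5 bound $\mathbb E\Delta_1$ by the first three terms of the theorem, with $q=1$.

**Step 6: the other player.** Define $f^*$ by exchanging units and periods in Step 2, and condition on $\boldsymbol\alpha$. Wherever Steps 3 and 4 use independence across units, split the corresponding sum over periods into its $q$ residue classes. The summands within a class are independent, and each class obeys the same bound. This costs a factor $q$.

Both walks end at a period, so every unit that is entered is also left. The telescoping identity therefore has no term corresponding to $D(f)$. This bounds $\mathbb E\Delta_2$, and Lemma 1 completes the proof. $\square$

### Proof of Theorem 1

**Lower bound.** Take $S$ attaining $\chi(\eta)$. Let $g=\alpha\beta$ and $Y_{it}(1)=0$. Let the components be independent signs with mean $m=(\Gamma-1)/(\Gamma+1)$. Obtain a second model by reversing the components of all vertices in $S$. Both models satisfy Assumptions 1 and 2.

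Their control potential outcomes differ only on $\partial S$. If the outcomes in $\mathcal C\cap\partial S$ are set to zero, the two data sets coincide. The two effects satisfy $|\mathbb E(\tau-\tau')|=2m^2H(\partial S)$. By the triangle inequality, any estimator has risk at least $m^2\chi(\eta)$ in one of the models.

**Upper bound.** The estimator $\hat\theta=0$ has risk at most one, so assume $\chi(\delta)\le1/8$. Every $S$ satisfies

$$H(\partial S)\le\chi(\delta)+\pi(\partial S)/\delta.\tag{$*$}$$

As long as there is an $S$ for which the remaining treated cells in $\partial S$ have $H$-mass greater than $2\pi(\partial S)/\delta$, discard those cells. Let $S_1,\dots,S_K$ be the sets used, and put $\mathcal D=\bigcup_k\partial S_k$. By construction, $\pi(\mathcal D)\le\delta H(\mathcal D)/2$.

Let $S$ be the symmetric difference of a uniformly random subfamily of the $S_k$. Each cell of $\mathcal D$ lies in $\partial S$ with probability $1/2$, and no other cell does. Averaging $(*)$ gives

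$$H(\mathcal D)/2\le\chi(\delta)+H(\mathcal D)/4,$$

so $H(\mathcal D)\le4\chi(\delta)\le1/2$.

The uniform distribution $G$ on the remaining treated cells satisfies (3) with $h=\delta/4$. Also $|\theta_G-\theta|\le2H(\mathcal D)\le8\chi(\delta)$. Put

$$\lambda=(q^2/d)^{1/12}+(\eta+\varphi(q))^{1/7}.$$

If $\lambda>1$ the claim is trivial. Otherwise take $\ell=\lceil\lambda^{-4}\rceil$. Each term in braces in Theorem 2 is then at most $2\lambda$. $\square$

### Proof of Corollary 1

Condition (i) says that $\chi_m(\delta_m)\to0$ whenever $\delta_m\to0$. To obtain (ii), take $q_m=\lceil d_m^{1/4}\rceil$ in Theorem 1, and let $\delta_m$ be the square root of the term in braces.

Condition (ii) implies (iii), by filling the deleted cells with zeros. If (i) fails for a sequence $S_m$, delete the control cells in $\partial S_m$. The two models in the lower bound then give identical data, so the risk does not tend to zero. Since $|\theta|\le1$, uniform consistency would imply vanishing risk after clipping $\hat\theta$. Hence (iii) fails.

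For (iv), let $S_z=\{i:u_i>z\}\cup\{t:-v_t>z\}$. Integrating $(*)$ over $z\in[-1,1]$ gives

$$\sum H_{it}|u_i+v_t|\le2\chi(\delta)+\delta^{-1}\sum\pi_{it}|u_i+v_t|.$$

So (i) implies (iv). For the converse, take $u_i=\mathbf 1\{i\in S\}$ and $v_t=-\mathbf 1\{t\in S\}$. $\square$

### Proof of Theorem 3

**Part (i).** Let $w^*_{ji}=(dP_j/dP_i)(\alpha_i)\in[0,\Gamma]$. This matrix has unit diagonal, and $\mathbb E(w^*_{ji}-1)^2\le\Gamma$. For any $f$ with unit diagonal,

$$B(w^*,f)-\theta=\sum_{s,t}f_{st}Z_{st},\qquad Z_{st}=\sum_i\Bigl(\sum_jL_{jsit}w^*_{ji}\Bigr)Y_{it}(0).$$

By (4), $\mathbb E[Z_{st}\mid\boldsymbol\beta]=\sum_j\Phi_j(\beta_t)\sum_iL_{jsit}=0$. The summands over $i$ are conditionally independent, so $\mathbb EZ_{st}^2\le\Gamma^2c_{st}^2$. Maximizing entry by entry, and omitting terms with $c_{st}=0$,

$$\mathbb E\Delta_1\le\frac\Gamma2\sum r_{ji}+\sum_{s,t}\mathbb E\Bigl[|Z_{st}|+\frac{Z_{st}^2}{2c_{st}}\Bigr]\le\frac\Gamma2\sum r_{ji}+\frac32\Gamma^2\sum c_{st}.$$

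For $\Delta_2$, use $f^*_{st}=(dQ_s/dQ_t)(\beta_t)$ and condition on $\boldsymbol\alpha$. The sequence $(\beta_t,\varepsilon_{it})_t$ has absolute regularity coefficients at most $2\varphi(q)$. Functions of its terms at lag $q$, bounded by $m_t$ and $m_{t+q}$, thus have covariance at most $4\varphi(q)m_tm_{t+q}$ in absolute value. Their sum has variance at most $\Lambda\sum_tm_t^2$. It follows that

$$\mathbb E\Delta_2\le\frac\Gamma2\sum c_{st}+\frac32\Lambda\Gamma^2\sum r_{ji}.$$

Add the two bounds and apply Lemma 1.

**Part (ii).** Let $\omega_k^x$ be the law of the $k$th cell crossed by a walk from vertex $x$. Define

$$J^{js}=\pi+\sum_{k\ge1}(-1)^{k-1}\bigl\{(\omega_k^j-\pi)+(\omega_k^s-\pi)\bigr\}.\tag{A4}$$

Let $p_m(x,y)$ be the $m$-step transition probability divided by $d_y/|\mathcal C|$. On a control cell, $\omega_k^x=p_{k-1}(x,y)/|\mathcal C|$, where $y$ is the endpoint from which the cell is crossed.

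We have $p_1\le\bar p:=|\mathcal C|/(\rho^2NT)$, so $\|p_1(x,\cdot)\|_\pi^2\le\bar p$. By reversibility, $p_m(x,y)$ is the inner product of $p_1(x,\cdot)$ with the $(m-2)$-step average of $p_1(y,\cdot)$. Hence $|p_m-1|\le\sigma^{m-2}\bar p$ for $m\ge2$. Also $|p_1-1|\le\bar p$.

The series (A4) therefore converges. It satisfies (4), because consecutive cells of a walk share a vertex. Moreover,

$$|J^{js}_{it}|\le\frac{\mathbf 1\{i=j\}}{\rho T}+\frac{\mathbf 1\{t=s\}}{\rho N}+\frac5{(1-\sigma)\rho^2NT}.$$

With $\bar H_s=\sum_jH_{js}\le\sqrt N\|H_{\cdot s}\|_2$, this gives

$$\sum_j|L_{jsit}|\le H_{is}\Bigl(\mathbf 1\{t=s\}+\frac1{\rho T}\Bigr)+\bar H_s\Bigl(\frac{\mathbf 1\{t=s\}}{\rho N}+\frac5{(1-\sigma)\rho^2NT}\Bigr).$$

Take the Euclidean norm over $i$ and sum over $t$ to get $\sum_tc_{st}\le8\|H_{\cdot s}\|_2/\{(1-\sigma)\rho^2\}$. Finally, $\sum_s\|H_{\cdot s}\|_2\le\sqrt{T/|\mathcal W|}$. The bound for $\sum r_{ji}$ is symmetric. $\square$

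### Proof of Theorem 4

**Necessity.** Let $\mathcal U$ consist of the cohorts $a'\succeq a$ and the eras $b'\succeq b$. Let $S$ be the component of $a$ in the graph $\mathcal G$ restricted to $\mathcal U$, and suppose $b\notin S$. Then $(a,b)\notin\mathcal G$.

Take $g=\alpha\beta$, $Y_{it}(1)=0$, independent components, and $e_{a'b'}=0$ on $\mathcal G$. For labels outside $\mathcal U$, set the component to zero. For labels in $\mathcal U$, let it equal $-1,0,1$ with probabilities $1/4,1/4,1/2$. In a second model, reverse the components for the labels in $S$.

By transitivity, both models satisfy Assumption 3(iii). A block of $\mathcal G$ with exactly one end in $S$ has its other end outside $\mathcal U$, so its outcomes are zero. The data therefore coincide. But $\theta_{ab}$ is $1/16$ in the first model and $-1/16$ in the second.

**Sufficiency, Step 1: blocks in $\mathcal G$.** Fix such a block. Let $X$ be either of the $n\times n$ matrices with entries $(1-W_{it})Y_{it}$ or $1-W_{it}$. Put $K=\mathbb E[X\mid\boldsymbol\alpha,\boldsymbol\beta]$ and $Z=X-K$.

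Given $(\boldsymbol\alpha,\boldsymbol\beta)$, the rows of $Z$ are independent and centered, with autocovariances at most $2\varphi(q)$ in absolute value. Thus

$$\mathbb E\|Z\|_{\rm op}^4\le\sum_{i,j}\mathbb E\Bigl(\sum_tZ_{it}Z_{jt}\Bigr)^2=o(n^4).$$

So there is a sequence $\lambda_n=o(n)$, depending only on $\varphi$, with $\Pr(\|Z\|_{\rm op}\le\lambda_n)\to1$.

Let $\hat K$ minimize $\frac12\|X-L\|_F^2+\lambda_n\|L\|_*$ over $L$, where $\|\cdot\|_*$ is the nuclear norm. Compare the objective at $\hat K$ and at any $L$, and use $|\langle Z,L\rangle|\le\|Z\|_{\rm op}\|L\|_*$. As in Koltchinskii, Lounici and Tsybakov (2011), on the event above,

$$\|\hat K-K\|_F^2\le\|L-K\|_F^2+4\lambda_n\|L\|_*.$$

The entry $K_{it}$ is a fixed bounded function of $(\alpha_i,\beta_t)$. It can be approximated arbitrarily well in $L^2$ by step functions on rectangles, and each of these gives a matrix with $\|L\|_*=O(n)$. Hence $\|\hat K-K\|_F=o_p(n)$.

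The two conditional means are $(1-e)\mu$ and $1-e>0$. Let $\hat\mu_{it}$ be the ratio of their estimates, clipped to $[-1,1]$ and set to zero if undefined. Then

$$n^{-2}\sum_{i,t}|\hat\mu_{it}-\mu(\alpha_i,\beta_t)|\to0\quad\text{in probability}.$$

If $(a,b)\in\mathcal G$, then $n^{-2}\sum W_{it}\hat\mu_{it}$ converges to $\theta_{ab}$, by Chebyshev's inequality and $\varphi(q)\to0$. This settles paths of length one.

**Step 2: longer paths.** If $(a,b)\notin\mathcal G$, then $\theta_{ab}=\iint\mu\,dP_a\,dQ_b$. Take a simple path of $2k+1$ blocks as in the theorem, with alternating signs starting from $+$. Define

$$B(w,f)=\sum_{\text{blocks on the path}}\pm\,n^{-2}\sum_{(i,t)\text{ in the block}}w_if_t\hat\mu_{it}.$$

Fix $D\ge1$. Admit weights in $[0,D]$ whose average in each cohort and era is at most two, with $w=1$ on cohort $a$ and $f=1$ on era $b$. Let $\hat\theta_D$ be the value (2) with zero penalties.

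On cohort $a'$ put $w_i^*=\min\{(dP_a/dP_{a'})(\alpha_i),D\}$, and define $f^*$ in the same way. Both are admissible with probability tending to one. Let $\zeta(D)$ be the largest mass lost by these truncations, so that $\zeta(D)\to0$ as $D\to\infty$.

Put $\Phi(\beta)=\int\mu(\alpha,\beta)\,dP_a(\alpha)$. Then $\mathbb E[w_i^*\mu(\alpha_i,\beta_t)\mid\boldsymbol\beta]$ is within $\zeta(D)$ of $\Phi(\beta_t)$. By Step 1 and Chebyshev's inequality, each block on the path satisfies

$$\sup_f\Bigl|n^{-2}\sum_{i,t}w_i^*f_t\hat\mu_{it}-n^{-1}\sum_tf_t\Phi(\beta_t)\Bigr|\le2\zeta(D)+o_p(1).$$

In the alternating sum all eras cancel except $b$. What remains is the average of $\Phi(\beta_t)$ over era $b$, which converges to $\theta_{ab}$. The argument for $f^*$ is the same, with $\varphi(q)\to0$ supplying the law of large numbers. Lemma 1 gives

$$|\hat\theta_D-\theta_{ab}|\le(4k+2)\zeta(D)+o_p(1).$$

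If two models have the same distribution of observables, $\hat\theta_D$ has the same distribution in both. Their values of $\theta_{ab}$ then differ by at most $(4k+2)\{\zeta(D)+\zeta'(D)\}$, where $\zeta'$ refers to the second model. Let $D\to\infty$. $\square$
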